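# Minimax Rates for Functional Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we determine the optimal rates for the two operators underlying the functional PC-algorithm of Lee, Li and Li (2024). Consider $n$ copies of $p$ jointly Gaussian random functions with eigenvalues of order $a^{-\gamma}$, and conditioning sets of size at most $m$. Throughout the range of parameters covered by the earlier theory, the minimax rate of uniform estimation is $\{m\log(ep/m)/n\}^{1/2}$ for the conditional covariance operator. For the partial correlation operator, it is this quantity plus $(\log n/n)^{\gamma/(2\gamma+2)}$. The graph can be recovered from weaker signals. When the population PC-algorithm makes polynomially many tests, as it does for bounded degree, the minimax signal strength is $(\log p/n)^{1/2}+(\log p\log n/n^2)^{\gamma/(4\gamma+2)}$. For $\gamma=2$ and up to logarithms, the earlier rate $n^{-1/84}$ becomes $n^{-1/3}$ for estimation and $n^{-2/5}$ for recovery. The procedure requires no eigenvalue gaps and no knowledge of $\gamma$ or of the signal strength.

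**Keywords:** Functional data, graphical model, minimax rate, partial correlation operator, PC-algorithm, strong faithfulness.

## 1. Introduction

In this article, we study how accurately a directed acyclic graph (DAG), and the operators that determine it, can be estimated from multivariate functional data. Let $X=(X_1,\ldots,X_p)$ be a Gaussian vector of random functions. It is faithful to a DAG if $X_i\perp\!\!\!\perp X_j\mid X_S$ holds exactly when $S$ d-separates $i$ and $j$. The PC-algorithm (Spirtes et al., 2000) converts these relations into the completed partially directed acyclic graph (CPDAG), which represents the Markov equivalence class.

Lee, Li and Li (2024), hereafter LLL, evaluated the relations through the conditional covariance operator (CCO) and the partial correlation operator (PCO). This extended the theory of Kalisch and Bühlmann (2007) to functions. Their Theorems 3 and 4 bound the two Hilbert–Schmidt errors, uniformly over $|S|\le m$, by

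$$\zeta=\frac{md^{3+\gamma}(\log p)^{1/2}}{n^{1/2}\epsilon}+\frac{m}{\epsilon d^{\gamma}}+\epsilon^{1/2}s(m)\qquad\text{and}\qquad \delta^{-3/2}\zeta+\delta^{1/2}. \tag{1}$$

Here $d,\epsilon,\delta$ are tuning parameters, $\gamma>1$ is the exponent of eigenvalue decay, and $s(m)$ is the largest norm of a regression operator. The CPDAG is recovered if the smallest nonzero operator dominates the error bound and the threshold is half of its unknown norm.

We replace (1) by matching upper and lower bounds. Table 1 compares the exponents.

| Quantity | LLL, optimally tuned | This article (minimax) | $\gamma=2$ |
|---|---|---|---|
| CCO error | $\gamma/(12\gamma+18)$ | $1/2$ | $1/21\to1/2$ |
| PCO error | $\gamma/(48\gamma+72)$ | $\gamma/(2\gamma+2)$ | $1/84\to1/3$ |
| PCO signal needed for recovery | $\gamma/(48\gamma+72)$ | $\gamma/(2\gamma+1)$ | $1/84\to2/5$ |

Table 1: Exponents of $1/n$ when $m$ and $s(m)$ are of order one, omitting powers of $\log n$ and $\log p$.

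Three difficulties have to be overcome. The first is to remove $X_S$ without paying for the estimation of a regression operator. We project the sample onto the trailing eigenvectors of the Gram matrix of $X_S$, which leaves independent Gaussian residuals with small means. The second is normalization. We apply one ridge to the tensor product of the two conditional covariances, instead of one to each factor. The third is that an argument based on estimation error cannot reach the recovery threshold. We therefore test with the inner product of two estimates computed from separate residuals.

The closest other work is Lundborg, Shah and Peters (2022). They obtained root-$n$ inference for a single functional conditional covariance without eigenvalue gaps, using the fact that the bias is a product of two regression errors. We use the same principle, so the new content of our CCO result is its exact dependence on $m$ and $p$. Our main contribution concerns the PCO and the graph. Correlation operators were also studied by Fukumizu et al. (2007) and Waghmare et al. (2023). More recently, Tang and Li (2026) derived the null distribution of a kernel test for functional data, and Li and Tan (2026) proved consistency of functional DAG estimation under a covariance ordering condition. The preprint arXiv:2612.49954 gives separation rates for individual regularized kernel tests of independence and conditional independence. To our knowledge, the minimax rates for the PCO and for the functional CPDAG have not been established.

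Several of our tools are borrowed. Transforming residuals to independent ones goes back to Theil (1965). Ridge-normalized test statistics with a separately estimated covariance appear in Hagrass et al. (2024), and effective dimension is used as in Caponnetto and De Vito (2007). Logarithmic factors caused by tensor products are familiar in regression (Lin, 2000). The random-sign prior in our lower bound is Ingster's (Ingster and Suslina, 2003).

Section 2 gives the model, Section 3 the estimators, and Section 4 the theory. Section 5 discusses extensions and limitations. The Appendix contains the proofs.

## 2. The model and two linear operators

Let $X$ be a zero-mean Gaussian element of a product of $p\ge3$ separable Hilbert spaces. As in the theory of LLL, we observe i.i.d. copies $X^1,\ldots,X^n$ completely. Throughout, $n\ge6$ and $1\le m\le p-2$.

Write $f\otimes g$ for the operator $h\mapsto\langle g,h\rangle f$, and let $\Sigma_{ij}=E(X_i\otimes X_j)$, with the same notation for sets of indices. Write $A\boxtimes B$ for the map $Z\mapsto AZB^*$ on Hilbert–Schmidt operators. A scalar added to an operator stands for a multiple of the identity. Let $\mathsf H(m)$ be the set of triples $(i,j,S)$ with $i,j\notin S$ and $|S|\le m$, and let $\mathsf H_0(m)$ consist of those with $i\ne j$.

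**Assumption 1** *There are $\gamma\ge1$ and $c_1\ge1$ such that, for every $i$, $\operatorname{tr}\Sigma_{ii}\le1$ and the $a$th largest eigenvalue of $\Sigma_{ii}$ satisfies $\lambda_i^a\le c_1a^{-\gamma}$.*

Any uniform bound on the traces can be made equal to 1 by rescaling $X$. For $\gamma=1$, the eigenvalue condition follows from the trace condition, so this case imposes no further decay. LLL require $\gamma>1$, together with lower bounds on the eigenvalues and their gaps.

**Assumption 2** *There is $s\ge1$ such that, whenever $i\notin S$ and $|S|\le m$, we have $\Sigma_{Si}=\Sigma_{SS}M_{Si}$ for an operator with $\|M_{Si}\|_{\rm HS}\le s$.*

The bound $s$ corresponds to $\max\{1,s(m)\}$ and may grow with $n$. The residual $e_{i|S}=X_i-M_{Si}^*X_S$ is independent of $X_S$. The CCO is $\Sigma_{ij|S}=E(e_{i|S}\otimes e_{j|S})$. The PCO is the contraction $R_{ij|S}$ defined by

$$\Sigma_{ij|S}=\Sigma_{ii|S}^{1/2}R_{ij|S}\Sigma_{jj|S}^{1/2},$$

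where $R_{ij|S}$ vanishes on $\ker\Sigma_{jj|S}$ and its adjoint vanishes on $\ker\Sigma_{ii|S}$. Each of the two operators is zero exactly when $X_i\perp\!\!\!\perp X_j\mid X_S$ (LLL, Theorems 1 and 2).

**Assumption 3** *There is $c_0>0$ such that, for each $(i,j,S)\in\mathsf H_0(m)$, we have $R_{ij|S}=\Sigma_{ii|S}^{1/2}T\,\Sigma_{jj|S}^{1/2}$ for some $T$ with $\|T\|_{\rm HS}^2\le c_0$.*

This is Assumption 6 of LLL in operator form, restricted to $|S|\le m$. We read the correlations in that assumption as conditional on $X_S$, as they are used in the proof of their Lemma 9.

Finally, let $t(m)$ and $u(m)$ be the smallest nonzero values of $\|\Sigma_{ij|S}\|_{\rm HS}$ and $\|R_{ij|S}\|_{\rm HS}$ over $\mathsf H_0(m)$.

## 3. Estimation

### 3.1 Operator-level estimation

Put $N=\lfloor n/6\rfloor$. Given $S$, let $G_S$ be the $n\times n$ matrix with entries $\langle X_S^k,X_S^l\rangle$, and let $G_\emptyset=0$. By a fixed measurable rule, choose orthonormal eigenvectors $w^1,\ldots,w^{3N}$ for its $3N$ smallest eigenvalues. Let $g_S$ be the largest of these eigenvalues, and set

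$$Y_i^k=\sum_{l=1}^n w_l^kX_i^l,\qquad \eta_S^2=s^2g_S/N.$$

Split $\{1,\ldots,3N\}$ into blocks $I_0,I_1,I_2$ of size $N$, and define

$$\hat\Sigma^{(r)}_{ij|S}=N^{-1}\sum_{k\in I_r}Y_i^k\otimes Y_j^k .$$

Our CCO estimator is $\hat\Sigma_{ij|S}=\hat\Sigma^{(1)}_{ij|S}$. It has no tuning parameter.

Let $\hat A=\hat\Sigma^{(0)}_{ii|S}$ and $\hat B=\hat\Sigma^{(0)}_{jj|S}$ have eigenvalues $\hat\mu_a$ and $\hat\nu_b$, $a,b\ge1$. With the convention $\hat\mu_0=\hat\nu_0=1$, define

$$\hat{\mathcal K}=\hat A\boxtimes\hat B,\qquad \hat D(\delta)=\sum_{a,b\ge0}\frac{\hat\mu_a\hat\nu_b}{\hat\mu_a\hat\nu_b+\delta}.$$

For a confidence parameter $x\ge1$, let $\hat\delta_{\rm est}$ and $\hat\delta_{\rm test}$ solve, respectively,

$$\delta=\eta_S^2+\frac{x+\hat D(\delta)}N,\qquad\qquad \delta=\eta_S^2+\frac{x+\{x\hat D(\delta)\}^{1/2}}N. \tag{2}$$

Each right side is positive, continuous and decreasing, so each equation has one positive solution. Our PCO estimator and test statistic are

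$$\hat R_{ij|S}=(\hat{\mathcal K}+\hat\delta_{\rm est})^{-1/2}\hat\Sigma^{(1)}_{ij|S},\qquad W_{ij|S}=\big\langle\hat\Sigma^{(1)}_{ij|S},(\hat{\mathcal K}+\hat\delta_{\rm test})^{-1}\hat\Sigma^{(2)}_{ij|S}\big\rangle_{\rm HS}.$$

In the eigenbases of $\hat A$ and $\hat B$, the estimator divides the $(a,b)$ entry of $\hat\Sigma_{ij|S}$ by $(\hat\mu_a\hat\nu_b+\delta)^{1/2}$. Separate ridges would divide it by $\{(\hat\mu_a+\delta)(\hat\nu_b+\delta)\}^{1/2}$. Both choices have a bias bound of order $\delta^{1/2}$. For $\gamma>1$, however, separate ridges retain about $\delta^{-2/\gamma}$ entries, while the joint ridge retains about $\delta^{-1/\gamma}\log(1/\delta)$.

### 3.2 Functional PC-algorithm

Fix an error level $\alpha\in(0,1)$ and a sufficiently large absolute constant $K$. Run the PC-algorithm, visiting pairs and conditioning sets in a fixed order. At its $k$th test, use $x=x_k=\log(20k^2/\alpha)$. The CCO version and the PCO version accept conditional independence when, respectively,

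$$\|\hat\Sigma_{ij|S}\|_{\rm HS}\le K\{(x/N)^{1/2}+\eta_S^2\},\qquad\qquad W_{ij|S}\le K\hat\delta_{\rm test}. \tag{3}$$

These rules use the trace bound and $s$. They do not use $\gamma$, $c_0$, $c_1$, $t(m)$ or $u(m)$.

The *population run* is the same algorithm supplied with the true answers. Suppose $X$ is faithful to a DAG of maximum degree at most $m$. Then the population run tests only triples in $\mathsf H_0(m)$ and returns the CPDAG (LLL, Proposition 4). Let $Q$ be its number of tests, and put $L=m\log(ep/m)$. Since $\log p\le L$,

$$p\le Q\le|\mathsf H(m)|\le p^2(ep/m)^m\le e^{3L}.$$

## 4. Finite-sample and asymptotic theory

Let $\ell_n=\log n$ if $\gamma>1$, and $\ell_n=1$ if $\gamma=1$. Define

$$\varphi(x)=\Big(\frac xn\Big)^{1/2}+\Big(\frac{\ell_n}n\Big)^{\gamma/(2\gamma+2)},\qquad \psi(x)=\Big(\frac xn\Big)^{1/2}+\Big(\frac{x\ell_n}{n^2}\Big)^{\gamma/(4\gamma+2)},\qquad \omega=s^2\Big(\frac mn\Big)^\gamma.$$

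Put $L_1=L+\log(1/\alpha)$ and $L_2=\log(Q/\alpha)$. The positive constants $c$ and $C$ depend only on $(\gamma,c_0,c_1)$ and may change between occurrences.

### 4.1 Uniform convergence of CCO estimation

**Theorem 1** *Suppose Assumptions 1 and 2 hold and $\omega\le c$.*

*(i) Uniform rate: If $L_1\le cn$, then with probability at least $1-\alpha$,*

$$\max_{\mathsf H(m)}\|\hat\Sigma_{ij|S}-\Sigma_{ij|S}\|_{\rm HS}\le C\{(L_1/n)^{1/2}+\omega\}.$$

*(ii) Graph recovery: Suppose $X$ is faithful to a DAG of maximum degree at most $m$, $L_2\le cn$, and $t(m)\ge C\{(L_2/n)^{1/2}+\omega\}$. Then, with probability at least $1-\alpha$, the CCO version reproduces the population run and hence returns the CPDAG.*

### 4.2 Uniform convergence of PCO estimation

The next theorem is our main result.

**Theorem 2** *Suppose Assumptions 1 to 3 hold and $\omega\le c$.*

*(i) Uniform rate: If $L_1\le cn$ and $x=6L_1$, then with probability at least $1-\alpha$,*

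$$\max_{\mathsf H_0(m)}\|\hat R_{ij|S}-R_{ij|S}\|_{\rm HS}\le C\{\varphi(L_1)+\omega^{1/2}\}.$$

*(ii) Graph recovery: Suppose $X$ is faithful to a DAG of maximum degree at most $m$, $L_2\le cn$, and*

$$u(m)\ge C\{\psi(L_2)+\omega^{1/2}\}.$$

*Then, with probability at least $1-\alpha$, the PCO version reproduces the population run and hence returns the CPDAG.*

To compare with (1), put $\rho=(\log p/n)^{1/2}$. For every $d$, we have $d^{3+\gamma}\rho+d^{-\gamma}\ge\rho^{\gamma/(2\gamma+3)}$. A sum of positive terms dominates their weighted geometric means. Hence every choice of tuning parameters gives

$$\zeta\ge\{m\,s(m)^2\rho^{\gamma/(2\gamma+3)}\}^{1/3},\qquad \delta^{-3/2}\zeta+\delta^{1/2}\ge\zeta^{1/4}. \tag{4}$$

These are the earlier exponents in Table 1.

The theorems of LLL require $\zeta=O(1)$ and $\epsilon\to0$. Since $\zeta\ge m\rho^{\gamma/(2\gamma+3)}$ when $\epsilon\le1$, these requirements and (4) force $ms^2=O(n^{1/4})$. The weaker condition $ms^2=O(n^{1/3})$ already gives

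$$\omega\le(ms^2/n)^\gamma=O(n^{-2\gamma/3})=O(n^{-2\gamma/(2\gamma+1)}).$$

Under that condition, every term involving $\omega$ in Theorems 1 and 2 is absorbed by the other terms.

### 4.3 Minimax optimality

Let $\mathcal P$ be the class of zero-mean Gaussian laws satisfying Assumptions 1 to 3, for given $(p,m,s,\gamma,c_0,c_1)$.

**Theorem 3** *Suppose the Hilbert spaces are infinite-dimensional and $p\ge6$.*

*(i) Estimation: If $L\le cn$, then*

$$\inf_{\tilde R}\sup_{P\in\mathcal P}P\Big\{\max_{\mathsf H_0(m)}\|\tilde R_{ij|S}-R_{ij|S}\|_{\rm HS}\ge c\,\varphi(L)\Big\}\ge\frac12,$$

*where the infimum is over all estimators. The same holds for the CCO, with $(L/n)^{1/2}$ in place of $\varphi(L)$.*

*(ii) Recovery: Suppose $\log p\le n$. For every estimator of the CPDAG, there is a law in $\mathcal P$, faithful to a DAG with one edge and satisfying $u(m)\ge c\,\psi(\log p)$, under which the estimator is correct with probability at most $\{2/(p-1)\}^{1/2}$. The same holds with the signal condition $t(m)\ge c(\log p/n)^{1/2}$.*

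For $\gamma>1$, the laws in the proof have eigenvalues exactly proportional to $a^{-\gamma}$. The lower bounds therefore also hold under the stronger spectral assumptions of LLL. As in their theorems, part (i) imposes no graph structure.

A graph with one edge has $Q\le p^2$. Taking $\alpha=1/p$ in Theorems 1 and 2 thus gives the following.

**Corollary 1** *In the setting of Theorem 3, suppose $ms^2=O(n^{1/3})$ and $L=o(n)$.*

*(i) The minimax rates of uniform estimation over $\mathcal P$, in probability, are $(L/n)^{1/2}$ for the CCO and $\varphi(L)$ for the PCO.*

*(ii) Fix $q\ge2$, and consider the faithful laws in $\mathcal P$ with degree at most $m$ and $Q\le p^q$. The minimax signal strength for recovering the CPDAG is of order $(\log p/n)^{1/2}$ in terms of $t(m)$, and of order $\psi(\log p)$ in terms of $u(m)$.*

If $s$ is bounded, then $\omega=O(L/n)$, and part (i) holds for every $m$ with $L=o(n)$.

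Part (ii) covers every bounded degree. It also allows growing degree: if each $X_i$ is marginally dependent on at most $b$ others, then $Q\le p^2+pb^{m+1}$, so $m\log b=O(\log p)$ suffices.

When $\log p=o(n^{1/(\gamma+1)})$, we have $\psi(\log p)=o\{\varphi(L)\}$. The graph is then recoverable from partial correlation operators that are smaller than the minimax error of estimating them.

## 5. Discussions

### 5.1 The size of the regression operators

In the absence of exact collinearity between nodes, Assumption 3 already controls $s$.

**Proposition 1** *Suppose Assumptions 1 and 3 hold, Assumption 2 holds with some finite $s$, and $\ker\Sigma_{jj|S}=\ker\Sigma_{jj}$ whenever $j\notin S$ and $|S|<m$. Then Assumption 2 holds with $s^2=\max(1,c_0m)$.*

### 5.2 Non-Gaussian functions

The estimation bounds (1) assume only that each $X_i$ is sub-Gaussian, meaning that $Ee^{\langle f,X_i\rangle}\le e^{b_0\langle f,\Sigma_{ii}f\rangle/2}$ for all $f$. They can be improved in that generality too. The operators of Section 2 depend only on second moments, so they remain defined. Let $\bar\Sigma_{ij}=n^{-1}\sum_kX_i^k\otimes X_j^k$, and set

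$$\check\Sigma_{ij|S}=\bar\Sigma_{ij}-\bar\Sigma_{iS}(\bar\Sigma_{SS}+\epsilon)^{-1}\bar\Sigma_{Sj},\qquad \check R_{ij|S}=(\check\Sigma_{ii|S}\boxtimes\check\Sigma_{jj|S}+s^2\epsilon)^{-1/2}\check\Sigma_{ij|S}.$$

**Proposition 2** *Suppose a zero-mean $X$, not necessarily Gaussian, satisfies Assumptions 1 and 2. On the event $\max_{i,j}\|\bar\Sigma_{ij}-\Sigma_{ij}\|_{\rm HS}\le\epsilon/m$,*

$$\max_{\mathsf H(m)}\|\check\Sigma_{ij|S}-\Sigma_{ij|S}\|_{\rm HS}\le11s^2\epsilon .$$

*If Assumption 3 also holds and $s^2\epsilon\le1$, then $\max_{\mathsf H_0(m)}\|\check R_{ij|S}-R_{ij|S}\|_{\rm HS}\le C(s^2\epsilon)^{1/2}$ on the same event.*

For sub-Gaussian functions with $\log p=o(n)$, Theorem 6 of LLL gives $\max_{i,j}\|\bar\Sigma_{ij}-\Sigma_{ij}\|_{\rm HS}=O_P(\rho)$. Taking $\epsilon$ to be a large multiple of $m\rho$ yields the rates $ms^2\rho$ and $(ms^2\rho)^{1/2}$. When $s=s(m)$, (4) shows that these are at most $\zeta^3$ and $\zeta^{3/2}$, compared with the earlier $\zeta$ and $\zeta^{1/4}$.

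### 5.3 Limitations

When $Q$ is not polynomial in $p$, our upper and lower bounds for graph recovery can differ by a factor of order $m^{1/2}$. We do not claim that the terms in $\omega$, or the rates in Proposition 2, are optimal. The constant $K$ has not been optimized and would need calibration in practice.

## Appendix A. Proofs

Section A.1 collects supporting lemmas. Sections A.2 to A.4 prove the three theorems, and Section A.5 proves the propositions.

### A.1 Supporting theoretical results

**Lemma 1** *Suppose Assumptions 1 and 2 hold.*

*(i) Let $(i,j,S)\in\mathsf H(m)$. Given $X_S^1,\ldots,X_S^n$, the pairs $(Y_i^k,Y_j^k)$ are independent and Gaussian, each with the covariance of $(e_{i|S},e_{j|S})$. Their means $(b_i^k,b_j^k)$ satisfy $\sum_k\|b_i^k\|^2\le N\eta_S^2$, and likewise for $j$.*

*(ii) If $m\le n/4$, then $\max_{|S|\le m}\eta_S^2\le C\omega$ with probability at least $1-pe^{-n}$.*

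**Proof of Lemma 1:** Put $Y_S^k=\sum_lw_l^kX_S^l$. Then $Y_i^k=M_{Si}^*Y_S^k+\sum_lw_l^ke^l_{i|S}$. The residual pairs are i.i.d. Gaussian and independent of the conditioning sample, and the $w^k$ are orthonormal. This gives the conditional law, with $b_i^k=M_{Si}^*Y_S^k$. The $Y_S^k$ are orthogonal and have squared norms at most $g_S$. Hence $\sum_k\|b_i^k\|^2\le g_S\|M_{Si}\|_{\rm HS}^2$, which proves (i).

For (ii), let $d=\lfloor n/(4m)\rfloor\ge n/(8m)$ and $\tau_i=\sum_{a>d}\lambda_i^a$. Then $\tau_i\le Cd^{1-\gamma}$, including when $\gamma=1$. Let $Z_i$ be the sum over the sample of the squared scores of $X_i$ with index greater than $d$.

If $\tau_i>0$, then $Z_i/\tau_i$ is a convex combination of $\chi_n^2$ variables. Jensen's inequality gives $Ee^{Z_i/(4\tau_i)}\le2^{n/2}$, so $P(Z_i>6n\tau_i)\le e^{-n}$. If $\tau_i=0$, then $Z_i=0$.

Write $G_S=G'+G''$, where $G'$ uses the first $d$ scores of each node. The rank of $G'$ is at most $n/4$, and $g_S$ is the $(n-3N+1)$th largest eigenvalue of $G_S$. By Weyl's inequality, $g_S$ is at most the $k$th largest eigenvalue of $G''$ for some $k\ge n/4$. When $Z_i\le6n\tau_i$ for all $i$, it follows that

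$$g_S\le\frac4n\operatorname{tr}G''=\frac4n\sum_{i\in S}Z_i\le Cmd^{1-\gamma}\le Cn(m/n)^\gamma .\qquad\square$$

In Lemmas 2 to 6, we fix a triple and condition on $X_S^1,\ldots,X_S^n$. Write

$$A=\Sigma_{ii|S},\quad B=\Sigma_{jj|S},\quad\Gamma=\Sigma_{ij|S},\quad\hat\Gamma_r=\hat\Sigma^{(r)}_{ij|S},\quad\mathcal K=A\boxtimes B,\quad\eta=\eta_S.$$

Since $A\le\Sigma_{ii}$ and $B\le\Sigma_{jj}$, both have trace at most 1. Let $\mu_a$ and $\nu_b$ be their eigenvalues along complete orthonormal eigenbases, and put $\mu_0=\nu_0=1$. Define $D(\delta)$ like $\hat D(\delta)$, using these eigenvalues. Then $D(\delta)\le4/\delta$.

For $0<\delta\le1$, we also have $D(\delta)\ge1/2$. Put $A_\delta=A+\delta$, $B_\delta=B+\delta$ and $\mathcal K_\delta=\mathcal K+\delta$. Comparing eigenvalues gives

$$\mathcal K\le A_\delta\boxtimes B_\delta\le3\mathcal K_\delta,\qquad \|\mathcal K_\delta^{-1/2}Z\|_{\rm HS}\le\sqrt3\,\|A_\delta^{-1/2}ZB_\delta^{-1/2}\|_{\rm HS}. \tag{5}$$

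We use two published inequalities. First, let $V^1,\ldots,V^N$ be i.i.d. centered Gaussian elements with covariance $\Pi$, where $\|\Pi\|\le1$. For $t\ge1$, with probability at least $1-e^{-t}$,

$$\Big\|N^{-1}\sum_kV^k\otimes V^k-\Pi\Big\|\le C\Big\{\Big(\frac{\operatorname{tr}\Pi+t}N\Big)^{1/2}+\frac{\operatorname{tr}\Pi+t}N\Big\} \tag{6}$$

(Koltchinskii and Lounici, 2017, Corollary 2). Second, for a standard Gaussian vector $g$, a locally Lipschitz function $f$ and $q\ge2$,

$$\|f(g)-Ef(g)\|_{L^q}\le C\sqrt q\,\big\||\nabla f(g)|\big\|_{L^q} \tag{7}$$

(Pisier, 1986, Theorem 2.2). The constants in (6), (7) and Lemmas 2 and 3 are absolute.

**Lemma 2** *Let $\eta^2\le\delta\le1$, $\delta>0$ and $x\ge1$. Suppose $\theta=[\{D(\delta)+x\}/N]^{1/2}\le1$.*

*(i) With probability at least $1-2e^{-x}$, we have $\hat A=A+A'+\Delta$, where $0\le A'\le\delta$ and $\|A_\delta^{-1/2}\Delta A_\delta^{-1/2}\|\le C\theta$. The same holds for $\hat B$.*

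*(ii) For $r=1,2$, we have $\|E\hat\Gamma_r-\Gamma\|_{\rm HS}\le\eta^2$. Put $\xi_r=\mathcal K_\delta^{-1/2}(\hat\Gamma_r-E\hat\Gamma_r)$. For any fixed $Z$, each of the inequalities*

$$\|\xi_r\|_{\rm HS}\le C\theta,\qquad|\langle Z,\xi_r\rangle_{\rm HS}|\le C\|Z\|_{\rm HS}(x/N)^{1/2}$$

*holds with probability at least $1-e^{-x}$.*

**Proof of Lemma 2:** Sums over $k$ run over the relevant block. Write $A_\delta^{-1/2}Y_i^k=\beta^k+V^k$, where $\beta^k=A_\delta^{-1/2}b_i^k$. Then $\sum_k\|\beta^k\|^2\le N$. The $V^k$ have covariance $\Pi=AA_\delta^{-1}$, with $\|\Pi\|\le1$ and $\operatorname{tr}\Pi\le D(\delta)$.

For (i), take $A'=N^{-1}\sum_kb_i^k\otimes b_i^k$. Then

$$A_\delta^{-1/2}\Delta A_\delta^{-1/2}=\Big(N^{-1}\sum_kV^k\otimes V^k-\Pi\Big)+H+H^*,\qquad H=N^{-1}\sum_k\beta^k\otimes V^k.$$

The first term is bounded by (6). The operator $H$ is a centered Gaussian element of the Hilbert–Schmidt space. Its covariance has trace at most $D(\delta)/N$ and norm at most $1/N$. Gaussian concentration gives $\|H\|_{\rm HS}\le C\theta$ with probability at least $1-e^{-x}$.

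For (ii), the bias equals $N^{-1}\sum_kb_i^k\otimes b_j^k$, whose norm is at most $\eta^2$ by the Cauchy–Schwarz inequality. The product of two jointly Gaussian variables with means $y,z$ and variances $\mu,\nu$ has variance at most $2(\mu\nu+y^2\nu+z^2\mu)$. Summing over the eigenbases gives

$$E\|\xi_r\|_{\rm HS}^2\le\{2D(\delta)+4\eta^2/\delta\}/N\le4\theta^2. \tag{8}$$

Now write $(Y_i^k,Y_j^k)=(b_i^k+F_ig^k,\ b_j^k+F_jg^k)$, where the $g^k$ are independent standard Gaussian sequences, $F_iF_i^*=A$ and $F_jF_j^*=B$. First truncate each $g^k$ to finitely many coordinates. The bounds below use only $F_iF_i^*\le A$ and $F_jF_j^*\le B$, so they are uniform in the truncation.

In a direction $(h^k)$ with $\sum_k|h^k|^2=1$, the derivative of $\hat\Gamma_r$ is

$$N^{-1}\sum_k(F_ih^k\otimes Y_j^k+Y_i^k\otimes F_jh^k).$$

We have $\|A_\delta^{-1/2}F_i\|\le1$ and $\|B_\delta^{-1/2}F_j\|\le1$. Also, for any vectors $y^k,z^k$,

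$$\Big\|\sum_ky^k\otimes z^k\Big\|_{\rm HS}^2\le\Big(\sum_k\|y^k\|^2\Big)\Big\|\sum_kz^k\otimes z^k\Big\|.$$

By (5), the derivative of $\xi_r$ therefore has norm at most $(3/N)^{1/2}(\sigma_i+\sigma_j)$, where

$$\sigma_i^2=\Big\|N^{-1}\sum_k(\beta^k+V^k)\otimes(\beta^k+V^k)\Big\|\le2+2\Big\|N^{-1}\sum_kV^k\otimes V^k\Big\|,$$

and $\sigma_j$ is defined similarly.

Since $\operatorname{tr}\Pi\le N$ and $x\le N$, integrating (6) gives $\|\sigma_i+\sigma_j\|_{L^{2x}}\le C$. By (7), every 1-Lipschitz functional $f$ satisfies

$$\|f(\xi_r)-Ef(\xi_r)\|_{L^{2x}}\le C(x/N)^{1/2}.$$

The truncated versions of $\xi_r$ converge in $L^{2x}$, so this also holds without truncation. Take $f$ to be the norm or a linear functional, and apply Markov's inequality and (8). □

Let $\delta_{\rm est}$ and $\delta_{\rm test}$ solve (2) with $D$ in place of $\hat D$.

**Lemma 3** *Suppose $\eta^2\le1/2$ and $1\le x\le cN$. Let $(\delta,\hat\delta)$ be either $(\delta_{\rm est},\hat\delta_{\rm est})$ or $(\delta_{\rm test},\hat\delta_{\rm test})$. Then Lemma 2 applies to $\delta$, and the bound $C\theta$ in its part (i) is at most $1/2$. Moreover, on an event determined by block $I_0$ and of probability at least $1-6e^{-x}$, Lemma 2(i) holds for both $\hat A$ and $\hat B$, and*

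$$c\delta\le\hat\delta\le C\delta,\qquad c\,\mathcal K_\delta\le\hat{\mathcal K}+\hat\delta\le C\mathcal K_\delta. \tag{9}$$

**Proof of Lemma 3:** Write $D=D(\delta)$. We have $\delta\le4/D$, and either $\delta\ge D/N$ or $\delta\ge D^{1/2}/N$. In both cases $D\le(4N)^{2/3}$. Because $1\le x\le cN$, we can make $\theta$ as small as we wish by choosing $c$ small. Then $\eta^2\le\delta\le\eta^2+2\theta^2\le1$.

On the events of Lemma 2(i), we have $A_\delta/2\le\hat A+\delta\le3A_\delta$, and likewise for $\hat B$. In particular, $\|\hat A\|,\|\hat B\|\le6$. Let $\asymp$ denote two-sided comparison up to absolute constants. The product $\boxtimes$ is monotone on positive operators, so (5) and its empirical analogue give

$$\hat{\mathcal K}+\delta\ \asymp\ (\hat A+\delta)\boxtimes(\hat B+\delta)+\delta\ \asymp\ A_\delta\boxtimes B_\delta+\delta\ \asymp\ \mathcal K_\delta. \tag{10}$$

The same argument applies after adjoining a one-dimensional summand with eigenvalue 1 to each of $A,B,\hat A,\hat B$. For the enlarged operators, $\hat D(\delta)$ is the trace of $\hat{\mathcal K}(\hat{\mathcal K}+\delta)^{-1}$. Hence

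$$\hat D(\delta)\asymp\tilde D:=\sum_{a,b\ge0}\frac{\hat A_{aa}\hat B_{bb}}{\mu_a\nu_b+\delta},$$

where the diagonal entries are taken in the population eigenbases and $\hat A_{00}=\hat B_{00}=1$.

We first bound $\tilde D$ from above. Chi-squared moments and $x\le N$ give $\|\hat A_{aa}\|_{L^{2x}}\le C(\mu_a+A'_{aa})$, where $A'_{00}=0$ and $\sum_aA'_{aa}\le\delta$. The same holds for $\hat B$. The Minkowski and Cauchy–Schwarz inequalities yield $\|\tilde D\|_{L^x}\le C(D+5)$. Since $D\ge1/2$, we obtain $\tilde D\le CD$ with probability at least $1-e^{-x}$.

For the lower bound, a noncentral chi-squared variable is stochastically larger than a central one, so $P(\hat A_{aa}<\mu_a/2)\le e^{-N/16}$. Call $(a,b)$ bad if $\hat A_{aa}<\mu_a/2$ or $\hat B_{bb}<\nu_b/2$. The expected contribution of bad pairs to the sum $D$ is at most $2e^{-N/16}D$. By Markov's inequality, their contribution is at most $D/2$ with probability at least $1-4e^{-N/16}\ge1-e^{-x}$. In that case $\tilde D\ge D/8$.

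Thus $\hat D(\delta)\asymp D$. Let $\hat f$ be the relevant right side of (2), so that $\hat f(\delta)\asymp\delta$. Since $\hat f$ is decreasing, its fixed point $\hat\delta$ lies between $\delta$ and $\hat f(\delta)$. Together with (10), this proves (9). □

**Lemma 4** *Under Assumption 1 and the conditions of Lemma 3, $\delta_{\rm est}\le C\{\eta^2+\varphi(x)^2\}$ and $\delta_{\rm test}\le C\{\eta^2+\psi(x)^2\}$.*

**Proof of Lemma 4:** Both solutions lie in $[1/n,1]$. We claim that $D(\delta)\le C\ell_n\delta^{-1/\gamma}$ on this interval. For $\gamma=1$, this follows from $D(\delta)\le4/\delta$.

For $\gamma>1$, the $a$th largest of $\mu_0,\mu_1,\ldots$ is at most $Ca^{-\gamma}$, and likewise for $\nu$. With $y=\delta^{-1/\gamma}$,

$$D(\delta)\le C\sum_{a,b\ge1}\min\Big\{1,\Big(\frac y{ab}\Big)^\gamma\Big\}\le C\sum_{a\ge1}\min\Big\{\frac ya,\Big(\frac ya\Big)^\gamma\Big\}\le Cy\log(ey),$$

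which proves the claim.

In either defining equation, if $\delta>2(\eta^2+x/N)$, then the remaining term exceeds $\delta/2$. This gives $\delta^{1+1/\gamma}\le C\ell_n/n$ for the first equation and $\delta^{2+1/\gamma}\le Cx\ell_n/n^2$ for the second. □

### A.2 Proof of Theorem 1

Since $s\ge1$, the condition $\omega\le c$ implies $m\le n/4$. Let $\mathcal E$ be the event in Lemma 1(ii). On $\mathcal E$, we have $\eta_S^2\le C\omega\le1/2$ for all $|S|\le m$. Both $L_1$ and $L_2$ are at least $\log(p/\alpha)$, so $P(\mathcal E^c)\le\alpha/4$ in both parts. Each conditional bound below is applied on $\{\eta_S^2\le1/2\}$, which is determined by the conditioning sample, and is then integrated.

Apply Lemma 2(ii) with $\delta=1$. Since $D(1)\le4$ and $\mathcal K+1\le2$, for $1\le x\le cN$ we have

$$\|\hat\Sigma_{ij|S}-\Sigma_{ij|S}\|_{\rm HS}\le C(x/N)^{1/2}+\eta_S^2 \tag{11}$$

except with probability $e^{-x}$, where $C$ is absolute. Part (i) follows by taking $x=6L_1$ and a union bound over at most $e^{3L}$ triples.

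For (ii), the population run tests a nonrandom sequence of $Q$ triples. Apply (11) to the $k$th triple with $x_k\le5L_2$. For large $K$, the first rule in (3) accepts if the CCO is zero. If the CCO is nonzero, the rule rejects on $\mathcal E$, by the condition on $t(m)$. The total failure probability is at most $\alpha/4+\sum_ke^{-x_k}\le\alpha$.

When all $Q$ answers are correct, induction on $k$ shows that the sample algorithm makes the same $k$th test as the population run and reaches the same decision. The two runs therefore coincide. □

### A.3 Proof of Theorem 2

We treat the estimator in Lemma 5 and the test in Lemma 6. Write $R=R_{ij|S}$. Assumption 3 gives $R=\mathcal K^{1/2}T$ and $\Gamma=\mathcal KT$. Both proofs use the scalar inequality

$$0\le y^{1/2}-y(y+\delta)^{-1/2}\le\delta^{1/2},\qquad y\ge0. \tag{12}$$

**Lemma 5** *Under Assumption 3 and the conditions of Lemma 3, $\|\hat R_{ij|S}-R\|_{\rm HS}\le C\delta_{\rm est}^{1/2}$ with probability at least $1-7e^{-x}$.*

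**Proof of Lemma 5:** Put $\delta=\delta_{\rm est}$, so that $\theta^2\le\delta$, and let $\mathcal J=(\hat{\mathcal K}+\hat\delta_{\rm est})^{-1/2}$. Work on the event of Lemma 3 intersected with $\{\|\xi_1\|_{\rm HS}\le C\theta\}$. We have

$$\hat R_{ij|S}-R=\mathcal J(\hat\Gamma_1-\Gamma)+\mathcal J(\mathcal K-\hat{\mathcal K})T+(\mathcal J\hat{\mathcal K}-\hat{\mathcal K}^{1/2})T+(\hat{\mathcal K}^{1/2}-\mathcal K^{1/2})T. \tag{13}$$

We show that each term has norm at most $C\delta^{1/2}$.

By (9), $\|\mathcal JZ\|_{\rm HS}\le C\|\mathcal K_\delta^{-1/2}Z\|_{\rm HS}$ for every $Z$. The first term thus has norm at most $C(\theta+\eta^2\delta^{-1/2})\le C\delta^{1/2}$.

For the second term, write $(\hat{\mathcal K}-\mathcal K)T=(\hat A-A)T\hat B+AT(\hat B-B)$. Lemma 2(i) gives

$$\|A_\delta^{-1/2}(\hat A-A)\|\le\delta^{1/2}+C\theta\le C\delta^{1/2},$$

and the same bound for $B$. Also, $\|A_\delta^{-1/2}A\|\le1$ and $\|\hat BB_\delta^{-1/2}\|\le C$. The required bound now follows from (5).

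The third term has norm at most $(c_0\hat\delta_{\rm est})^{1/2}$ by (12).

For the fourth term, let $\vartheta=C\theta\le1/2$ be the bound in Lemma 2(i). Then

$$(1-\vartheta)A\le\hat A+\delta,\qquad\hat A\le(1+\vartheta)A+2\delta.$$

Operator monotonicity of the square root gives $\|\hat A^{1/2}-A^{1/2}\|\le\vartheta+(2\delta)^{1/2}$, and likewise for $B$. Since $\hat{\mathcal K}^{1/2}=\hat A^{1/2}\boxtimes\hat B^{1/2}$, we obtain $\|\hat{\mathcal K}^{1/2}-\mathcal K^{1/2}\|\le C\delta^{1/2}$. □

**Lemma 6** *Under Assumption 3 and the conditions of Lemma 3, suppose either $R=0$ or $\|R\|_{\rm HS}\ge C\delta_{\rm test}^{1/2}$. Then the second rule in (3) is correct with probability at least $1-9e^{-x}$.*

**Proof of Lemma 6:** Norms and inner products in this proof are Hilbert–Schmidt. Put $\delta=\delta_{\rm test}$ and

$$\mathcal G=\mathcal K_\delta^{1/2}(\hat{\mathcal K}+\hat\delta_{\rm test})^{-1}\mathcal K_\delta^{1/2},\qquad v=\mathcal K_\delta^{-1/2}\Gamma,\qquad z_r=\mathcal K_\delta^{-1/2}E\hat\Gamma_r.$$

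Then $\|z_r-v\|\le\eta^2\delta^{-1/2}\le\delta^{1/2}$. The operator $\mathcal G$ depends only on block $I_0$, and $c\le\mathcal G\le C$ on the event of Lemma 3. The statistic is

$$W_{ij|S}=\langle z_1,\mathcal Gz_2\rangle+\langle\mathcal Gz_1,\xi_2\rangle+\langle\xi_1,\mathcal G(z_2+\xi_2)\rangle.$$

The three blocks are independent. Apply Lemma 2(ii) to $\|\xi_2\|$, to the second term given block $I_0$, and to the third term given blocks $I_0$ and $I_2$. Outside an additional event of probability $3e^{-x}$, the last two terms are bounded in absolute value by

$$C(\|v\|+\delta^{1/2}+\theta)(x/N)^{1/2}.$$

The equation defining $\delta$ gives $x/N\le\delta$ and $\theta(x/N)^{1/2}\le[x+\{xD(\delta)\}^{1/2}]/N\le\delta$. Hence, with an absolute constant,

$$|W_{ij|S}-\langle v,\mathcal Gv\rangle|\le C(\|v\|\delta^{1/2}+\delta). \tag{14}$$

If $R=0$, then $v=0$, and (9) and (14) give $W_{ij|S}\le K\hat\delta_{\rm test}$ for a large absolute $K$.

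Otherwise, (14) gives $W_{ij|S}\ge c\|v\|^2-C\delta$, while (12) gives $\|v\|\ge\|R\|-(c_0\delta)^{1/2}$. Since $\hat\delta_{\rm test}\le C\delta$, the rule rejects once $\|R\|/\delta^{1/2}$ exceeds a large constant. □

**Proof of Theorem 2:** We use the event $\mathcal E$ as in Section A.2. For (i), combine Lemmas 4 and 5 with $x=6L_1$. The failure probability is at most $\alpha/4+7e^{3L-6L_1}\le\alpha$.

For (ii), apply Lemmas 4 and 6 to the $k$th triple of the population run, with $x_k\le5L_2$. The failure probability is at most $\alpha/4+9\alpha\sum_k(20k^2)^{-1}<\alpha$. The induction in Section A.2 then shows that the two runs coincide. □

### A.4 Proof of Theorem 3

We use the following consequence of Tsybakov (2009, Theorem 2.5). Suppose the parameters of $P_0,\ldots,P_M$, $M\ge2$, are pairwise at distance at least $2r$, and $n\,\mathrm{KL}(P_k\|P_0)\le10^{-3}\log M$ for every $k$. Then every estimator has error at least $r$, with probability at least $1/2$, under one of these laws.

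Identify all the spaces through an orthonormal basis $(\phi_a)$. In every construction, each $X_i$ has covariance $\Lambda=\sum_a\lambda_a\phi_a\otimes\phi_a$, with $\lambda_1=\kappa$. Given $0<\delta\le n^{-1/6}$, choose $\Lambda$ and a finite set $J$ of index pairs as follows.

- If $\gamma>1$, let $\lambda_a=\kappa a^{-\gamma}$ with $\kappa^{-1}=\sum_aa^{-\gamma}$. Let $J=\{(a,b):ab\le y\}$, where $y=\delta^{-1/\gamma}$. Then $|J|=\sum_{a\le y}\lfloor y/a\rfloor\ge(y\log y)/2$.
- If $\gamma=1$, let $\kappa=1/2$, $\lambda_a=\delta/2$ for $2\le a\le\lfloor1/\delta\rfloor+1$, and $\lambda_a=0$ thereafter. Let $J=\{(1,b):\lambda_b>0\}$.

In both cases, Assumption 1 holds and

$$\lambda_a\lambda_b\ge\kappa^2\delta\ \text{ on }J,\qquad|J|\ge c\,\ell_n\delta^{-1/\gamma}. \tag{15}$$

*Step 1: Laws with one edge.* For $\sigma\in\{-1,1\}^J$ and $0<h^2\le\kappa^2\min(c_0,1)\delta/4$, put

$$R_\sigma=h|J|^{-1/2}\sum_{(a,b)\in J}\sigma_{ab}\,\phi_a\otimes\phi_b.$$

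Let $P_0$ make all nodes independent. Let $P_\sigma^{ij}$ differ from $P_0$ only in that $\Sigma_{ij}=\Sigma_{ji}^*=\Lambda^{1/2}R_\sigma\Lambda^{1/2}$. This is a valid law because $\|R_\sigma\|_{\rm HS}=h\le1/2$. It is faithful to the graph $i\to j$, and $R_{ij|S}=R_\sigma$ for every $S$. Thus $u(m)=h$.

By (15), $R_\sigma=\Lambda^{1/2}T\Lambda^{1/2}$ with $\|T\|_{\rm HS}^2\le\min(c_0,1)$. The only nontrivial regressions are $E(X_i\mid X_j)=\Lambda TX_j$ and $E(X_j\mid X_i)=\Lambda T^*X_i$. Hence $P_\sigma^{ij}\in\mathcal P$. Moreover,

$$\mathrm{KL}(P_\sigma^{ij}\|P_0)=-\tfrac12\log\det(1-R_\sigma^*R_\sigma)\le h^2.$$

*Step 2: The second term of $\varphi$.* Take $\delta=(\ell_n/n)^{\gamma/(\gamma+1)}$, which is at most $n^{-1/6}$ because $\ell_n^2\le n$. By (15), $|J|\ge cn\delta$. The condition $L\le cn$ makes $n$ large enough that $|J|\ge8$.

The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) supplies at least $2^{|J|/8}$ sign vectors at pairwise Hamming distance at least $|J|/8$. The corresponding $R_\sigma$ are at distance at least $h/\sqrt2$ from each other and from zero. Let $h^2$ be a small multiple of $\delta$. The laws $P_0$ and $P_\sigma^{12}$ then satisfy the divergence condition, giving the lower bound $c\delta^{1/2}$.

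*Step 3: The term $(L/n)^{1/2}$.* Let $k=\min\{m,\lfloor(p-2)/4\rfloor\}$. By Massart (2007, Lemma 4.10), there is a family $\mathcal U$ of $k$-subsets of $\{3,\ldots,p\}$ whose pairwise intersections have size at most $3k/4$, and for which

$$\log|\mathcal U|\ge0.23\,k\log\{(p-2)/k\}\ge cL.$$

When $k<m$, the last inequality uses $k\ge p/12$ and $L\le p$.

Fix a small constant $\tau>0$, with $\varepsilon=2\tau^2\le1/16$, and let $0<h\le\tau^2$. Put $v_1=\tau$, $v_2=0$ and $v_l=\tau k^{-1/2}$ for $l\ge3$. For $U\in\mathcal U\cup\{\emptyset\}$, let $\Phi^U$ be the symmetric matrix with unit diagonal, with $\Phi^U_{2l}=hk^{-1/2}$ for $l\in U$, and with all other off-diagonal entries equal to $v_iv_j$.

We have $\Phi^\emptyset\ge1-\tau^2$ and $\|\Phi^U-\Phi^\emptyset\|\le h$, so $\Phi^U\ge1-\varepsilon$. Under $P_U$, let the standardized first scores $\kappa^{-1/2}\langle X_i,\phi_1\rangle$ have covariance $\Phi^U$. Let all remaining scores be independent of these and of each other.

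We check that $P_U\in\mathcal P$. The conditional covariance matrix of two standardized scores, given any others, is at least $1-\varepsilon$ and has diagonal entries at most 1. Its off-diagonal entry therefore satisfies $|\Phi^U_{ij|S}|\le\varepsilon$. Consequently $\|T\|_{\rm HS}\le\varepsilon/\{\kappa(1-\varepsilon)^2\}$, which is at most $c_0^{1/2}$ for small $\tau$. A regression vector $\beta$ satisfies $(1-\varepsilon)|\beta|^2\le\beta^\top\Phi^U_{SS}\beta\le\varepsilon$, so Assumption 2 holds as well.

Under $P_\emptyset$, node 2 is independent of the rest, and the law of the rest does not depend on $U$. Hence

$$\mathrm{KL}(P_U\|P_\emptyset)\le-\tfrac12\log\{1-h^2/(1-\varepsilon)\}\le2h^2.$$

To separate $U\in\mathcal U$ from any $U'\ne U$, consider the triple $(1,2,U)$. The all-ones vector is an eigenvector of the $U\times U$ block of $\Phi^{U'}$, with eigenvalue $1+\tau^2-\tau^2/k$. Therefore, for every $U'$,

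$$\Phi^{U'}_{12|U}=-z\,\frac{|U\cap U'|}k,\qquad z=\frac{\tau^2h}{1+\tau^2-\tau^2/k}\ge\frac{\tau^2h}2.$$

The CCOs under $P_U$ and $P_{U'}$ thus differ by at least $\kappa z/4$. Also, $\Phi^{U'}_{11|U}\le1$ does not depend on $U'$, and $\Phi^{U'}_{22|U}\in[15/16,1]$. The PCOs differ by at least $z\{1-\frac34(16/15)^{1/2}\}\ge z/5$.

Taking $h^2$ to be a small multiple of $L/n$ gives the lower bound $c(L/n)^{1/2}$ for both operators. With Step 2, this proves (i).

*Step 4: Graph recovery.* Let $\mathcal L_\sigma$ be the likelihood ratio of $n$ observations from $P_\sigma^{ij}$ against $P_0$, and let $\bar{\mathcal L}$ be its average over $\sigma$. The whitened covariance matrices have eigenvalues in $[1/2,3/2]$, and Gaussian integration gives

$$E_0(\mathcal L_\sigma\mathcal L_{\sigma'})=\det(1-Z)^{-n},\qquad Z=R_\sigma^*R_{\sigma'}.$$

For $l\ge2$, we have $|\operatorname{tr}Z^l|\le\|Z\|_{\rm HS}^l\le h^{2l}$. Thus $-\log\det(1-Z)\le\operatorname{tr}Z+h^4$. For independent uniform $\sigma$ and $\sigma'$, $\operatorname{tr}Z$ is $h^2$ times an average of $|J|$ independent signs. It follows that

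$$E_0\bar{\mathcal L}^2\le\exp\Big[nh^4+\min\Big\{nh^2,\frac{n^2h^4}{2|J|}\Big\}\Big]. \tag{16}$$

For a small constant $c'$, each of the following choices makes (16) at most $p$.

(a) Take $J=\{(1,1)\}$ and $h^2=c'\log p/n$. Step 1 uses only the first inequality in (15), which holds here with $\delta=1$. The exponent in (16) is at most $2c'\log p$. For these laws, $t(m)=\kappa h$.

(b) Take $\delta=(\ell_n\log p/n^2)^{\gamma/(2\gamma+1)}\le n^{-1/6}$ and $h^2=c'\delta$. By (15), $n^2\delta^2/|J|\le C\log p$. Since $2\gamma/(2\gamma+1)\ge2/3$ and $\ell_n^2\le n$, we also have $n\delta^2\le(\log p)^{2/3}\le\log p$.

Given an estimator, let $\mathcal A_{ij}$ be the event that it returns the single edge $i-j$. These $\binom p2$ events are disjoint, so one of them has $P_0$-probability at most $1/\binom p2$. For that pair, the Cauchy–Schwarz inequality bounds the average over $\sigma$ of the success probability by

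$$\{E_0\bar{\mathcal L}^2\cdot P_0(\mathcal A_{ij})\}^{1/2}\le\{2/(p-1)\}^{1/2}.$$

Some $\sigma$ therefore satisfies this bound. Choice (a) proves the claim for $t(m)$. The choice with the larger $h$ proves it for $u(m)$. □

### A.5 Proofs of other theoretical results

**Proof of Proposition 1:** Write $X_i=\sum_{j\in S}M_j^*X_j+e_{i|S}$, where we may take $M_j^*$ to vanish on $\ker\Sigma_{jj}$. Fix $j\in S$ and put $S'=S\setminus\{j\}$. Taking the covariance with $e_{j|S'}$ and using Assumption 3 gives

$$M_j^*\Sigma_{jj|S'}=\Sigma_{ij|S'}=\Sigma_{ii|S'}T\,\Sigma_{jj|S'}.$$

Hence $M_j^*=\Sigma_{ii|S'}T$ on $(\ker\Sigma_{jj|S'})^\perp=(\ker\Sigma_{jj})^\perp$. It follows that $\|M_j\|_{\rm HS}^2\le c_0$. Summing over $j\in S$ gives the result. □

**Proof of Proposition 2:** Put $\Delta=\bar\Sigma-\Sigma$ and $\check M=(\bar\Sigma_{SS}+\epsilon)^{-1}\bar\Sigma_{Sj}$. Each of $\Delta_{ij},\Delta_{iS},\Delta_{Sj},\Delta_{SS}$ has Hilbert–Schmidt norm at most $\epsilon$. Since $\bar\Sigma_{Sj}=\bar\Sigma_{SS}M_{Sj}+\Delta_{Sj}-\Delta_{SS}M_{Sj}$, we have $\|\check M\|_{\rm HS}\le2s+1\le3s$.

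Using $\Sigma_{iS}=M_{Si}^*\Sigma_{SS}$ and $\bar\Sigma_{Sj}-\bar\Sigma_{SS}\check M=\epsilon\check M$, we obtain

$$\check\Sigma_{ij|S}-\Sigma_{ij|S}=\Delta_{ij}-\Delta_{iS}\check M+M_{Si}^*(\epsilon\check M-\Delta_{Sj}+\Delta_{SS}\check M).$$

Its norm is at most $\epsilon(1+4s+6s^2)\le11s^2\epsilon$.

For the PCO, put $\delta=s^2\epsilon\le1$ and $\check{\mathcal K}=\check\Sigma_{ii|S}\boxtimes\check\Sigma_{jj|S}$. Both factors are Schur complements of positive operators, so $\check{\mathcal K}\ge0$. The first assertion gives $\|\check{\mathcal K}-\mathcal K\|\le C\delta$. Operator monotonicity then gives $\|\check{\mathcal K}^{1/2}-\mathcal K^{1/2}\|\le C\delta^{1/2}$.

Apply (13) with $\check{\mathcal K}$, $\check\Sigma_{ij|S}$ and $\mathcal J=(\check{\mathcal K}+\delta)^{-1/2}$. By these bounds, (12) and $\|\mathcal J\|\le\delta^{-1/2}$, all four terms have norm at most $C\delta^{1/2}$. □
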